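\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Explore}{\mathrm{Explore}}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Def}[The]{Definition}
\newtheorem{Ass}{Assumption}
\renewcommand{\theAss}{(\Alph{Ass})}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\sc\Large On the Parallel Complexity of\\[1mm] Fleming-Viot Particle Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
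\end{center}

\begin{abstract}
The classical Fleming-Viot particle system rebranches one particle at a time and is commonly regarded as sequential. We show that it can be simulated exactly on $N$ processors, without discarding any trajectory, in a small number of rounds, where a round allows one trajectory per processor. We only assume that the killing times are atomless and that the system does not explode. Let $L$ be the number of branchings per particle, which is essentially minus the logarithm of the estimated survival probability. For every number $N\geq2$ of particles, $O(L+\log N)$ rounds suffice with high probability. When $N\to\infty$ and $L$ stays away from zero, the number of rounds is equivalent in probability to
$$\inf_{z>1}\frac{\log N+(2z-1)L}{\log z},$$
uniformly over the Markov process, the initial law and the horizon. This gives $\log N/\log\log N$ rounds for a fixed model. When $L\gg\log N$ it gives $c_*L$ rounds, hence a speed-up $N/c_*$, where $c_*=4.311\ldots$ is the height constant of random binary search trees. No algorithm that assembles the system from whole trajectories, each restarted from its parent, can use fewer rounds.
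\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Consider a Markov process $X$ with values in $F\cup\{\partial\}$, started from a law $\eta_0$ on $F$ and absorbed in the cemetery $\partial$ at its killing time $\zeta$. For a finite horizon $T$, one wishes to compute the survival probability $p_T:=\P(\zeta>T)$, which is positive but may be very small, and the law of $X_T$ given survival. The standard tool is the following system, which goes back to \cite{bhim}. We call \emph{life} a trajectory of $X$ from a given time and position up to its killing.

\begin{Def}[Classical Fleming-Viot system]\label{def:fv}
Let $N\geq2$.
\begin{itemize}
\item The particles $1,\dots,N$ begin independent lives at time $0$, from the law $\eta_0$.
\item When the life of particle $i$ is killed, at time $u$, this particle draws a label $j\neq i$ uniformly and begins a new life at time $u$ from the position $X^j_u$. The killed life is the \emph{predecessor} of the new life, and the life of $j$ at time $u$ is its \emph{parent}.
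\end{itemize}
\end{Def}

Let $\calB_t$ be the number of branchings up to time $t$. The usual estimator of $p_T$ is $p^N_T:=(1-1/N)^{\calB_T}$. We write
$$L_N:=\frac{\calB_T}{N},\qquad\text{so that}\qquad L_N\leq\log\frac1{p_T^N}\leq\frac{N}{N-1}L_N .$$
As in \cite{cgr}, the unit of cost is the simulation of one life, up to its killing or up to $T$. This is the natural unit for Adaptive Multilevel Splitting, whose last-particle version is a Fleming-Viot system in which a score plays the role of time \cite{cdgr3}. The usual implementation looks for the earliest killing, simulates one new life, and repeats. It thus performs about $N\log(1/p_T^N)$ simulations one after another.

This is widely seen as the main drawback of the method. C\'erou, Guyader and Rousset \cite{cgr} study a synchronized variant, in which $K\sim(1-\theta)N$ particles are rebranched together, and prove a central limit theorem for it. Its best possible variance is larger than that of the classical system. One of their arguments in its favor is that it lends itself to parallel computation whereas the classical system does not. Walter \cite{walter} makes the same objection to the last-particle algorithm of \cite{ghm}.

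The aim of this article is to determine how parallel the classical system really is. A life can be simulated as soon as its predecessor and its parent are known, which suggests the following scheme.

\begin{Def}[Parallel scheme]\label{def:par}
Processor $i$ simulates and stores the lives of particle $i$.
\begin{itemize}
\item In the first round, every processor simulates its initial life.
\item A processor whose last life was killed at a time $u\leq T$ draws its label $j$. It waits, keeping the same $j$, until processor $j$ has produced a life that is alive at time $u$. In the following round, it simulates its own next life.
\item The scheme stops when every processor holds a life that survives beyond $T$. The number of rounds is denoted $R_N$.
\end{itemize}
\end{Def}

The output is exactly the system of Definition~\ref{def:fv}, so every known result on the latter, such as the central limit theorem of \cite{cdgr2}, applies unchanged. The question is the size of $R_N$. We assume only that killing times are atomless and that there is no explosion. Theorem~\ref{th:allN} shows that $R_N=O(L_N+\log N)$ with high probability, with numerical constants. Our main result, Theorem~\ref{th:main}, states that when $N\to\infty$ and $L_N$ stays away from zero,
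\begin{equation}\label{eq:Gamma}
R_N\sim\Gamma(N,L_N),\qquad\text{where}\quad\Gamma(N,L):=\inf_{z>1}\frac{\log N+(2z-1)L}{\log z}.
\end{equation}
The equivalence holds in probability, uniformly over all processes, initial laws and horizons. To first order, the number of rounds therefore depends on the model only through the estimate $p_T^N$.

Let us compare with earlier work. When exact conditional sampling is available, the particles do not interact and can be moved separately, as observed by Walter \cite{walter}. Outside this idealized setting, the parallel methods that we know of modify the algorithm or waste simulations. They merge independent runs, discard candidates, replace several particles at once, or change the resampling rule; see \cite{walter,cgr,paige} and, for the closely related nested sampling, \cite{ashton,ykh}.

The waiting rule of Definition~\ref{def:par} is not new in itself: it is the conservative rule of parallel discrete event simulation \cite{lub}. When updates are triggered by independent Poisson clocks, bounds of order $L+\log N$ are obtained by counting dependency chains, as in \cite{fhy} for Metropolis chains. The speed $4.311\ldots$ appears in the clock model of \cite{zbd}. In our setting, independent Poisson clocks correspond to a constant killing rate, for which there is nothing to estimate. In general the order of the killings is produced by the dynamics. The killing rate may be infinite, a clone may tend to die together with its parent, and over long horizons the empirical measure need not be close to the conditioned law. Our contribution is to show that none of this changes the first-order answer.

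Section~\ref{sec:main} gives the assumptions and the results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:supp} treats unequal simulation times and algorithms with Markov moves.

\section{Main result}\label{sec:main}

\subsection{Assumptions}

The set $F$ is a Borel subset of a Polish space and $\partial$ is an isolated point. The process may be time-inhomogeneous. It is given by a measurable family $(\P_{s,x})_{s\geq0,x\in F}$ of laws of c\`adl\`ag paths, started from $x$ at time $s$ and absorbed in $\partial$, with the Markov property at deterministic times.

\begin{Ass}\label{ass:A}
For all $x\in F$ and $0\leq s\leq t<\infty$, one has $\P_{s,x}(\zeta=t)=0$.
\end{Ass}

\begin{Ass}\label{ass:B}
The number $\calB_T$ is almost surely finite.
\end{Ass}

The first assumption excludes simultaneous killings and the second says that the algorithm terminates. Both are among the assumptions of \cite{cgr}. A triple $(X,\eta_0,T)$ satisfying them is called a \emph{model}.

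We realize the system as follows. Choose a measurable map $\Phi$ such that $\Phi(s,x,U)$ has law $\P_{s,x}$ when $U$ is uniform on $[0,1]$. Particle $i$ owns a family $\omega^i$ of uniform seeds $(U^{i,r})_{r\geq0}$ and of labels $(J^{i,r})_{r\geq1}$, uniform on $\{1,\dots,N\}\setminus\{i\}$. All these variables and the initial positions are independent. The initial life of $i$ is $\Phi(0,X_0^i,U^{i,0})$. If its $r$-th killing occurs at time $u$, its next life is $\Phi(u,X_u^{j},U^{i,r})$ with $j=J^{i,r}$.

The \emph{depth} of an initial life is $1$. The depth of any other life $\lambda$ is
$$d(\lambda):=1+\max\{d(\text{predecessor of }\lambda),\ d(\text{parent of }\lambda)\}.$$

\subsection{Main result}

We first identify $R_N$ as an intrinsic quantity. A \emph{restart algorithm} works in rounds. In each round it launches finitely many conditionally independent trajectories of $X$, each one either from $\eta_0$ at time $0$ or from a point of a trajectory obtained in an earlier round. It may discard as many trajectories as it likes. We say that it \emph{assembles} the system if it outputs a realization of Definition~\ref{def:fv} on $[0,T]$ in which every life is one of the launched trajectories, and every non-initial life was launched from its parent.

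\begin{Pro}\label{pro:exact}
For every model, the parallel scheme produces the same lives as the sequential one, and $R_N$ is the largest depth of a life born in $[0,T]$. Almost surely, a restart algorithm that assembles the system uses at least as many rounds as the largest depth in its output, whatever its number of processors.
\end{Pro}

The next bound is valid for any population size.

\begin{The}\label{th:allN}
For every model, every $N\geq2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$1+\frac{\calB_T}{N}\ \leq\ R_N\ \leq\ 22\,\frac{\calB_T}{N-1}+6\log\frac N\delta+33 .$$
\end{The}

For large populations, the number of rounds obeys a universal law.

\begin{The}\label{th:main}
Let $\Gamma$ be defined by \eqref{eq:Gamma}. For every $\eps>0$,
$$\sup_{\mathrm{models}}\ \P\left(L_N\geq\eps\ \text{ and }\ \left|\frac{R_N}{\Gamma(N,L_N)}-1\right|>\eps\right)\xrightarrow[N\to\infty]{}0 .$$
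\end{The}

Let us record some elementary properties of $\Gamma=\Gamma(N,L)$. Differentiation shows that the infimum is attained at $z=\Gamma/(2L)$, whence
\begin{equation}\label{eq:root}
\Gamma\log\frac{\Gamma}{2eL}=\log N-L .
\end{equation}
In the same way, $c_*:=\inf_{z>1}(2z-1)/\log z=4.311\ldots$ is the root larger than $2$ of $c\log(2e/c)=1$. From the definition, and from the choice $z=c_*/2$, we get for all $a\geq1$
\begin{equation}\label{eq:prop}
c_*L\leq\Gamma(N,L)\leq c_*L+2\log N,\qquad \Gamma(N,L)\leq\Gamma(N,aL)\leq a\Gamma(N,L).
\end{equation}

\begin{Cor}\label{cor}
The following limits hold in probability as $N\to\infty$.
\begin{enumerate}[(i)]
\item For a fixed model with $0<p_T<1$,
$$R_N\,\frac{\log\log N}{\log N}\longrightarrow1 .$$
\item For any sequence of models such that $\log(1/p_T)/\log N\to\infty$,
$$\frac{R_N}{\log(1/p_T^N)}\longrightarrow c_*\qquad\text{and}\qquad\frac1N\cdot\frac{N+\calB_T}{R_N}\longrightarrow\frac1{c_*}.$$
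\item In case (ii), the system can be simulated exactly on $P=o(N)$ processors in $(1+o(1))(N+\calB_T)/P$ rounds.
\end{enumerate}
\end{Cor}

Case (i) is the regime of the central limit theorems, where the usual implementation needs of order $N$ successive simulations. Case (ii) is a rare event regime. There, $N$ processors give a speed-up of about $0.23N$, and $o(N)$ processors give an asymptotically perfect speed-up. These statements do not require $p_T^N$ to be an accurate estimator.

A synchronized system, run generation by generation, uses about $\log p_T^N/\log\theta$ rounds, where $p_T^N$ is now its own estimate. For a fixed model this number stays bounded, while $R_N$ grows slowly. In case (ii), and for equal estimates, the classical system needs as many rounds as a synchronized one with $\theta=e^{-1/c_*}\approx0.79$.

In practice the lives do not all take the same time to simulate. Suppose that the life $\Phi(s,x,U)$ takes a time $w(s,x,U)\geq0$, which may depend on the trajectory in any way. Each processor starts a life as soon as its predecessor and its parent are completed. Let $W_N$ be the total elapsed time, communication being neglected.

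\begin{Pro}\label{pro:wall}
Assume that $\E[e^{w(s,x,U)}]\leq e$ for all $(s,x)$. Then for every model, every $N\geq2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$W_N\leq R_N+\frac{\calB_T}{N-1}+\log\frac N\delta .$$
\end{Pro}

The elapsed time is thus still $O(L_N+\log N)$. In contrast, with independent exponential simulation times, each generation of a synchronized system lasts for the maximum of $K$ such times, which is of order $\log N$. In that situation the classical system is the faster of the two when both $N$ and $\log(1/p_T^N)$ are large.

\section{Proof}\label{sec:proof}

\subsection{Overview}

Theorem~\ref{th:allN} rests on the symmetry between a clone and its parent. For Theorem~\ref{th:main}, we measure time by the number of branchings divided by $N$. On this clock, and from any configuration, a newborn particle has an approximately standard exponential lifetime. A renewal argument turns this into the upper bound. For the lower bound, we show that over a bounded stretch of this clock the lives needed to compute one particle form, approximately, a random binary search tree. We then concatenate such stretches.

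It is convenient to let the system run for infinitely many branchings. After time $T$, we freeze the process and kill it at rate $1$. This changes nothing on $[0,T]$, preserves Assumption~\ref{ass:A}, and makes $\zeta$ finite. At \emph{step} $n\geq1$, which occurs at time $\tau_n$, particle $I_n$ is killed and chooses the label $J_n$. We do not exclude that the $\tau_n$ accumulate after $T$, or when the system is started from other configurations. After each step there are $N$ \emph{current} lives, and the depth of a particle is that of its current life. This depth never decreases. Let $D_n$ be the largest depth after step $n$, and set $D_y:=D_{\lfloor y\rfloor}$ for real $y\geq0$.

Let $\calF_n^-$ be generated by the history up to time $\tau_n$, including $I_n$ and the positions of the survivors but not $J_n$. Set $\calF_n:=\calF_n^-\vee\sigma(J_n)$. The following standard fact will be used throughout.

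\begin{Lem}\label{lem:restart}
Given $\calF_n^-$, the label $J_n$ and the remaining parts of the $N-1$ surviving lives are independent. The label is uniform on $\{1,\dots,N\}\setminus\{I_n\}$ and the lives have laws $\P_{\tau_n,X^i_{\tau_n}}$. Given $\calF_n$, the future is a Fleming-Viot system started from the current configuration. The same holds at a deterministic time $t$, on the event $\{\calB_t<\infty\}$.
\end{Lem}

\begin{proof}
Condition on the initial life of particle $i$, killed at time $u$. By Assumption~\ref{ass:A}, no other initial life is killed exactly at $u$, and $\{I_1=i\}$ is the event that all the others are alive at $u$. The Markov property at time $u$, applied to each of them, gives the case $n=1$. We then iterate. For the last assertion, on $\{\calB_t=n\}$, apply the Markov property at time $t$ to the lives that are current after step $n$.
\end{proof}

\subsection{Depth and rounds}

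\begin{proof}[Proof of Proposition~\ref{pro:exact}]
Both schemes compute a life by applying $\Phi$ to the same seed, to the killing time of the predecessor and to the position of the parent. By induction they produce the same lives, and the parallel scheme simulates $\lambda$ in round $d(\lambda)$. Hence
\begin{equation}\label{eq:RD}
R_N=D_{\calB_T}.
\end{equation}
Consider now a restart algorithm that assembles the system. A life is launched in a later round than its parent, by definition. By Assumption~\ref{ass:A}, the killing time of a trajectory launched in round $r$ almost surely differs from all the starting times chosen in rounds $1,\dots,r$. So a life is also launched in a later round than its predecessor. By induction, $\lambda$ is not launched before round $d(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:allN}]
The lower bound holds because a round produces at most $N$ of the $N+\calB_T$ lives.

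For the upper bound we give each particle a mark $\tilde d^{\,i}_n$, with $\tilde d^{\,i}_0=1$. At step $n$, the two numbers
$$1+\max\big(\tilde d^{\,I_n}_{n-1},\tilde d^{\,J_n}_{n-1}\big)\qquad\text{and}\qquad\tilde d^{\,J_n}_{n-1}$$
are assigned to the particles $I_n$ and $J_n$ in an order decided by an independent fair coin. The other marks do not change. These two particles have the same position at time $\tau_n$, so the coin has no effect on the unordered collection of pairs (position, mark). Together with $\tau_n$, this collection is a Markov chain, with the same transitions as the collection of pairs (position, depth). Therefore $\max_i\tilde d^{\,i}_n$ has the law of $D_n$.

Let $z=6/5$ and $y_n^i:=\E[z^{\tilde d^{\,i}_n}|\calF_n]$, which is an average over the coins. Write $\alpha=y_{n-1}^{I_n}$ and $\beta=y_{n-1}^{J_n}$. Then
$$y_n^{I_n}=y_n^{J_n}\leq\tfrac12\big(z\alpha+(z+1)\beta\big).$$
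Set $\Psi_n:=\sum_i(y_n^i)^2$. Since $z^2<2$, we can maximize over $\alpha$ to get
$$\Psi_n-\Psi_{n-1}\leq\frac{(z\alpha+(z+1)\beta)^2}{2}-\alpha^2-\beta^2\leq\left(\frac{(z+1)^2}{2-z^2}-1\right)\beta^2\leq7.66\,\beta^2 .$$
This bound no longer involves the killed particle. As $J_n$ is uniform, $\E[\beta^2|\calF_n^-]\leq\Psi_{n-1}/(N-1)$. Consequently
$$\E[z^{D_n}]\leq\E\sum_iy_n^i\leq\sqrt{N\,\E[\Psi_n]}\leq zN\,e^{3.83\,n/(N-1)}.$$
By Markov's inequality, the probability that $z^{D_{j(N-1)}-1}>6Ne^{4j}/\delta$ for some $j\geq1$ is at most $\frac\delta6\sum_{j\geq1}e^{-0.17j}\leq\delta$. Outside this event, take $j=\lfloor\calB_T/(N-1)\rfloor+1$, and use \eqref{eq:RD} and $1/\log z\leq5.5$.
\end{proof}

\subsection{$\mathbb{L}^2$-estimate}

Suppose that the system starts at time $s$ from independent positions with laws $\mu_1,\dots,\mu_N$, which may be Dirac masses. Steps are counted from time $s$. Put
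\begin{equation}\label{eq:p}
p(t):=\frac1N\sum_{i=1}^N\P_{s,\mu_i}(\zeta>t),\qquad\rho_t:=\Big(1-\frac1N\Big)^{\calB_t},
\end{equation}
with $\rho_t=0$ if $\calB_t=\infty$. The function $p$ is continuous and decreases from $1$ to $0$. The next estimate is of the type found in \cite{v14,cdgr2,cgr}. We prove it because we need it from arbitrary configurations and without Assumption~\ref{ass:B}.

\begin{Lem}\label{lem:L2}
For all $t\geq s$, one has $\E[\rho_t]=p(t)$ and $\V(\rho_t)\leq3/N$.
\end{Lem}

\begin{proof}
Let $a=1-1/N$, and let $S_n$ be the number of lives that are current after step $n$ and survive beyond $t$. Work on the event $\{n\leq\calB_t\}\in\calF_n^-$, and write $\E'$ for $\E[\,\cdot\,|\calF_n^-]$. By Lemma~\ref{lem:restart}, the increment $S_n-S_{n-1}$ is conditionally independent of $S_{n-1}$, and is a Bernoulli variable with mean $\E'[S_{n-1}]/(N-1)$. Thus $\E'[S_n]=a^{-1}\E'[S_{n-1}]$ and, by Jensen's inequality,
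\begin{align*}
\E'[S_n(S_n-1)]&=\E'[S_{n-1}(S_{n-1}-1)]+\tfrac{2}{N-1}\E'[S_{n-1}]^2\\
&\leq a^{-2}\,\E'[S_{n-1}(S_{n-1}-1)]+\tfrac2{N-1}\E'[S_{n-1}].
\end{align*}
Let $\nu=n\wedge\calB_t$. The first identity gives $\E[a^\nu S_\nu]=Np(t)$ for all $n$. The second relation then shows that $\E[a^{2\nu}S_\nu(S_\nu-1)]$ increases by at most $2a^n$ from $n-1$ to $n$. This quantity is at most $N^2p(t)^2$ for $n=0$, hence at most $N^2p(t)^2+2N$ for all $n$. Finally $S_{\calB_t}=N$ when $\calB_t$ is finite. Letting $n\to\infty$, we get $\E[\rho_t]=p(t)$ and $N(N-1)\E[\rho_t^2]\leq N^2p(t)^2+2N$. Since $\rho_t\leq1$, the result follows.
\end{proof}

\subsection{The upper bound}

A \emph{chain} is a sequence of lives that starts with an initial life, and in which each life is the predecessor or the parent of the next one. The depth of a life is the largest number of lives in a chain ending with it. We count chains with a random walker and a change of measure, in the spirit of the spine methods for branching processes \cite{lpp}.

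Fix $z\geq2$. The walker starts on a given initial life. At each step:
\begin{itemize}
\item if its life is killed (a \emph{death}), it moves to the new life;
\item if its life is chosen as the parent (a \emph{hit}), it moves to the new life with probability $z/(1+z)$, and stays otherwise;
\item in all other cases it stays.
\end{itemize}
In this subsection, the walker's decision at step $n$ is included in $\calF_n$. Let $C_n$ and $\Delta_n$ be the numbers of hits and deaths up to step $n$. Given the system, the possible walks up to step $n$ correspond bijectively to the chains from the starting life to a current life. A walk that moves at $M$ of its hits has probability $z^M(1+z)^{-C_n}$, and its chain contains $1+\Delta_n+M$ lives. Summing over the $N$ starting lives, we obtain
\begin{equation}\label{eq:many}
\E[z^{D_n}]\leq z\sum_{\text{starting lives}}\E\big[(1+z)^{C_n}z^{\Delta_n}\big].
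\end{equation}
Given $\calF_n^-$, a step that is not a death is a hit with probability $1/(N-1)$. Hence
$$G_n:=(1+z)^{C_n}\Big(1+\frac z{N-1}\Big)^{-(n-\Delta_n)}$$
satisfies
\begin{equation}\label{eq:G}
\E[G_n|\calF_n^-]=G_{n-1},\qquad\E[G_n^2|\calF_n^-]\leq\Big(1+\frac{z^2}{N-1}\Big)G_{n-1}^2 .
\end{equation}
Note that $G$ does not change at a death. The key lemma describes what happens after a death, before the new label is revealed.

\begin{Lem}\label{lem:life}
Let $N\geq3$. Start the system with $N-1$ particles at arbitrary fixed positions, and with the last particle at the position of one of them, chosen uniformly. Start the walker on the last particle, and let $\sigma$ be the step of its first death. Then, for all $u>0$,
$$\E[G_\sigma\un_{\sigma\leq uN}]\leq\min\big(1,\ 1-e^{-u}+5N^{-1/4}e^{z^2u}\big).$$
\end{Lem}

\begin{proof}
Let $m=\lfloor uN\rfloor$. The left-hand side is at most $\E[G_{\sigma\wedge m}]=1$. We may therefore assume that $e^{-u}>N^{-1/4}$, and choose $t$ such that $p(t)=e^{-u}-N^{-1/4}$. With this initial condition, the function $p$ of \eqref{eq:p} is also the survival function of the walker's first life.

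For $n<\sigma$, let $\zeta_n$ be the killing time of the life occupied after step $n$. For $n\geq\sigma$, let $\zeta_n=\tau_\sigma$. We claim that $\E[G_{\sigma\wedge n}\un_{\zeta_n\leq t}]$ does not depend on $n$. On $\{\sigma\leq n\}$, neither factor changes between $n-1$ and $n$. On $\{\sigma>n\}\in\calF_n^-$, let $x$ be the position of the walker at time $\tau_n$, and let $g=\P_{\tau_n,x}(\zeta\leq t)$. This position is $\calF_n^-$-measurable and is the same whether or not the walker moves. By Lemma~\ref{lem:restart} and \eqref{eq:G},
$$\E[G_n\un_{\zeta_n\leq t}|\calF_n^-]=g\,\E[G_n|\calF_n^-]=g\,G_{n-1}=\E[G_{n-1}\un_{\zeta_{n-1}\leq t}|\calF_n^-].$$
This proves the claim, and the common value is $1-p(t)$.

If $\sigma\leq m$, then either $\zeta_m\leq t$ or $\calB_t<m$. Therefore
$$\E[G_\sigma\un_{\sigma\leq m}]\leq1-p(t)+\E[G_{\sigma\wedge m}^2]^{1/2}\,\P(\calB_t<m)^{1/2}.$$
By \eqref{eq:G}, $\E[G_{\sigma\wedge m}^2]\leq e^{2z^2u}$. On $\{\calB_t<m\}$ we have
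$$\rho_t\geq e^{-uN/(N-1)}\geq e^{-u}-\frac1N\geq p(t)+\frac12N^{-1/4}.$$
By Lemma~\ref{lem:L2}, this event has probability at most $12N^{-1/2}$. We conclude since $1+\sqrt{12}\leq5$.
\end{proof}

\begin{Pro}\label{pro:upper}
Let $\eps\in(0,1/4)$. For $N$ larger than a constant depending only on $\eps$, and for all $L\geq\eps$,
$$\P\Big(D_{LN}>\frac{1+2\eps}{1-2\eps}\,\Gamma(N,L)\Big)\leq N^{-\eps}e^{-\eps L}.$$
\end{Pro}

\begin{proof}
Let $2\leq z\leq(\log N)^{1-\eps}$. Set $\gamma=(1+\eps)z-1\geq z/2$ and $u_0=\log(8z/\eps)/\gamma$. In the situation of Lemma~\ref{lem:life}, splitting the integral at $u_0$ gives
\begin{align*}
z\,\E[G_\sigma e^{-\gamma\sigma/N}\un_{\sigma<\infty}]&=z\int_0^\infty\gamma e^{-\gamma u}\,\E[G_\sigma\un_{\sigma\leq uN}]\,du\\
&\leq\frac z{1+\gamma}+5zN^{-1/4}e^{z^2u_0}+ze^{-\gamma u_0}.
\end{align*}
The first term is $1/(1+\eps)$ and the last one is $\eps/8$. The middle term tends to $0$ uniformly in $z$, because $z^2u_0\leq2z\log(8z/\eps)=o(\log N)$. For large $N$ the sum is thus at most $1-\eps/4$.

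Return to the original system. Let $\sigma_1<\sigma_2<\cdots$ be the steps of the walker's deaths, and put
$$a_j:=z^j\,\E[G_{\sigma_j}e^{-\gamma\sigma_j/N}\un_{\sigma_j<\infty}].$$
We have $a_1\leq z$ by optional stopping. The variable $G_{\sigma_j}$ is $\calF_{\sigma_j}^-$-measurable, and given $\calF^-_{\sigma_j}$ we are in the situation of Lemma~\ref{lem:life}. Hence $a_{j+1}\leq(1-\eps/4)a_j$, and
$$\E[G_nz^{\Delta_n}]\leq1+\sum_{j\geq1}z^j\,\E[G_{\sigma_j}\un_{\sigma_j\leq n}]\leq1+e^{\gamma n/N}\sum_{j\geq1}a_j\leq\frac{5z}{\eps}e^{\gamma n/N}.$$
Moreover $(1+z)^{C_n}\leq G_ne^{zn/(N-1)}$, and $\gamma+zN/(N-1)\leq(1+\eps)(2z-1)$ as soon as $N-1\geq2/\eps$. So \eqref{eq:many} yields
\begin{equation}\label{eq:mgf}
\E[z^{D_n}]\leq\frac{5z^2}{\eps}\,N\,e^{(1+\eps)(2z-1)n/N}.
\end{equation}

Now let $z_*=\Gamma(N,L)/(2L)$ be the minimizer in \eqref{eq:Gamma}. By \eqref{eq:prop}, $2\leq z_*\leq3+\eps^{-1}\log N$. Take $z=\min(z_*,(\log N)^{1-\eps})$ and $\psi=\log N+(2z-1)L$. For large $N$ we have $\log z\geq(1-2\eps)\log z_*$, so that $\psi/\log z\leq\Gamma(N,L)/(1-2\eps)$. By \eqref{eq:mgf} and Markov's inequality,
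$$\P\big(D_{LN}\log z>(1+2\eps)\psi\big)\leq\frac{5z^2}\eps N^{-2\eps}e^{-\eps(2z-1)L}\leq N^{-\eps}e^{-\eps L}$$
for large $N$, which proves the proposition.
\end{proof}

\subsection{Backward exploration}\label{sec:explore}

In this subsection the system starts at time $s$ from fixed positions $x_1,\dots,x_N$. With $p$ as in \eqref{eq:p}, define
$$t(\ell):=\min\{t\geq s:\ p(t)=e^{-\ell}\},\qquad\ell>0 .$$
Fix $\ell>0$ and $t=t(\ell)$. We describe the lives that are needed to compute one particle at time $t$. Backward constructions of this kind are classical when jumps are driven by Poisson clocks with bounded rates \cite{gm,fm}. Here there are no such clocks, and the tree will come from rejection sampling instead.

\paragraph{An i.i.d.\ model.} Let $(A_k,Y_k)_{k\geq1}$ be i.i.d., where $A_k$ is a uniform label and, given $A_k$, the path $Y_k$ has law $\P_{s,x_{A_k}}$. If $\zeta_k$ is the killing time of $Y_k$, then $E_k:=-\log p(\zeta_k)$ is a standard exponential variable. Let $V$ be the first $k$ such that $E_k>\ell$, that is, such that $Y_k$ survives beyond $t$. It is geometric with mean $e^\ell$.

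Let $\calT_\ell$ be the Cartesian tree \cite{vui} of $(E_1,\dots,E_{V-1})$. Its root is the index of the largest term, its two subtrees are built in the same way from the terms on the left and on the right, and an empty sequence gives a leaf. There are $V$ leaves. Let $H_k$ be the distance from the root to the $k$-th leaf from the left. This leaf is a descendant of the node $k$ if $k<V$. The law of $\calT_\ell$ depends only on $\ell$. We will use three facts.

\begin{enumerate}
\item[(T1)] The mean number of leaves at distance $k$ from the root is
$$m_k(\ell)=e^{-\ell}\,\frac{(2\ell)^k}{k!}.$$
Indeed, $m_0(\ell)=e^{-\ell}$. The largest term has density $e^{-(\ell-u)}$ on $(0,\ell)$, and given its value $u$ the two subtrees are copies of $\calT_u$. Hence $m_k(\ell)=2\int_0^\ell e^{-(\ell-u)}m_{k-1}(u)\,du$.

\item[(T2)] The height of $\calT_\ell$, divided by $\ell$, tends to $c_*$ in probability as $\ell\to\infty$. Indeed, given $V$, the tree has the shape of a binary search tree built from a uniform permutation of $V-1$ keys. Devroye's theorem \cite{dev} states that the height of such a tree with $n$ keys, divided by $\log n$, tends to $c_*$ in probability. Moreover $\log V/\ell\to1$ in probability.

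\item[(T3)] Let $0<b<\ell$. Call an index $k$ \emph{high} if $E_k>b$, and \emph{low} otherwise. The high indices smaller than $V$ form the top part of $\calT_\ell$. By lack of memory, this \emph{top tree} has the law of $\calT_{\ell-b}$. Its leaves correspond to the \emph{blocks}, possibly empty, of consecutive low indices that precede each high index up to $V$. The blocks, with their pairs $(A_k,Y_k)$, are i.i.d.\ and independent of the top tree. If $k$ belongs to the block of a leaf at distance $h$ from the root, then $H_k\geq h$.
\end{enumerate}

\paragraph{The exploration.} In the particle system, the life of particle $i$ at time $t$ is computed by the call $\Explore(i,t)$ of the following procedure.

\begin{quote}
$\Explore(j,u)$: compute the initial life of $j$. As long as the last computed life of $j$ is killed at some time $u'\leq u$, read the next label $j'$ in $\omega^j$, call $\Explore(j',u')$, and compute the next life of $j$ from the position of $j'$ at time $u'$.
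\end{quote}

Fix an integer $v\geq1$. We abort the whole exploration just before a label is called for the second time, or just before a $(v+1)$-th call. If this does not happen, the exploration \emph{succeeds}. Let $A_k$ be the label of the $k$-th call. Let $Y_k$ be the path that follows the lives computed between the $k$-th call and the next call (or the end), switching to each new life at its birth time. On success, let $V$ be the number of calls. Then $Y_1,\dots,Y_{V-1}$ are killed before $t$ and $Y_V$ is not. We define the $H_k$ from the Cartesian tree of these $V-1$ killing times.

\begin{Lem}\label{lem:explore}
\leavevmode
\begin{enumerate}[(i)]
\item Let $i$ be uniform. The exploration from $i$ can be coupled with the i.i.d.\ model so that, with probability at least $1-v^2/N-(1-e^{-\ell})^v$, it succeeds and the two sequences $(A_k,Y_k)_{k\leq V}$ agree on $[s,t]$.
\item Suppose that the exploration from $i$ succeeds and that $\calB_t<\infty$. Then $X_t^i=Y_V(t)$. For each $k\leq V$, the depth of $i$ at time $t$ is at least $H_k$ plus the depth of $A_k$ at time $s$.
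\item For each $i$, let $Z_i\in[0,1]$ be a function of the exploration from $i$, and let $Z=\sum_iZ_i$. Then $\V(Z)\leq2v^2\,\E[Z]$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) When the $k$-th call is made, the calls in progress have time arguments $u_1<\dots<u_r=t$, which are already known. The path $Y_k$ follows the initial life of $A_k$ until $u_1$. If it is alive at $u_1$ and $r>1$, the call returns, and $Y_k$ continues along a new life started from $Y_k(u_1)$ until $u_2$, and so on. This goes on until $Y_k$ is killed, which triggers the next call, or until it reaches $t$. As long as no label is repeated, all these lives use fresh seeds. By the Markov property at $u_1,\dots,u_{r-1}$, the conditional law of $Y_k$ on $[s,t]$, given everything revealed before, is $\P_{s,x_{A_k}}$.

Next, $A_{k+1}$ is uniform among the labels other than that of its caller, and the caller is one of $A_1,\dots,A_k$. So $A_{k+1}$ can be coupled with a uniform label in such a way that they agree whenever the latter is new. The coupling can thus fail only if, in the i.i.d.\ model, $V>v$ or there is a repetition among $A_1,\dots,A_v$.

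(ii) The computed lives are those of the system, which gives the first assertion. For the second, we use induction on the number of calls, with an arbitrary time argument. The case $V=1$ is clear. Otherwise, let $u$ be the last killing time of $i$ before $t$, and let $Y_m$ be the path killed at that time. All the other killings occur before $u$, so $m$ is the root of the Cartesian tree. The calls $1,\dots,m$ are those of $\Explore(i,u')$ for $u'$ slightly smaller than $u$. They compute the predecessor of the life of $i$ at time $t$. The calls $m+1,\dots,V$ are those of $\Explore(A_{m+1},u)$, and they compute its parent. The trees of these two explorations are the two subtrees of the root, and the assertion follows.

(iii) Let $\calS_i$ be the set of labels called in the exploration from $i$. It has at most $v$ elements, and the exploration only reads the families $\omega^j$ with $j\in\calS_i$. Replace these families by independent copies, and let $(\tilde Z_{i'},\tilde\calS_{i'})$ be the outcome of the exploration from $i'$ with the modified data. This pair has the law of $(Z_{i'},\calS_{i'})$ and is independent of $(Z_i,\calS_i)$. Moreover $\tilde Z_{i'}=Z_{i'}$ unless $\tilde\calS_{i'}$ meets $\calS_i$. Therefore
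$$\mathrm{Cov}(Z_i,Z_{i'})\leq\E\big[Z_i\un_{\tilde\calS_{i'}\cap\calS_i\neq\emptyset}\big].$$
If $\calS$ is a fixed set of at most $v$ labels, each call after the first falls in $\calS$ with conditional probability at most $v/(N-1)$. Thus
$$\sum_{i'}\P(\calS_{i'}\cap\calS\neq\emptyset)\leq v+N\,\frac{v(v-1)}{N-1}\leq2v^2 .$$
It remains to sum the covariances over $i'$ and $i$.
\end{proof}

\subsection{The lower bound}

Over long horizons, it is enough to follow the median depth.

\begin{Pro}\label{pro:long}
Let $\eps\in(0,1)$. There are $N_0$ and $L_0$, depending only on $\eps$, such that for $N\geq N_0$,
$$\P\big(D_{LN}\geq(1-\eps)c_*L\ \text{ for all }L\geq L_0\big)\geq1-\eps .$$
\end{Pro}

\begin{proof}
Let $M_n$ be the largest integer such that at least $N/2$ particles have depth at least $M_n$ after step $n$. This sequence is non-decreasing and $M_n\leq D_n$. Let $q=\eps/10$ and $b=\log(1/q)$. By (T2), there is an integer $\ell>b$ such that the height of $\calT_{\ell-b}$ is at least $h:=(1-q)c_*(\ell+1)$ with probability at least $1-q$. Choose $v$ such that $(1-e^{-\ell})^v\leq q/2$.

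Condition on $\calF_n$ and apply Section~\ref{sec:explore} to the current configuration. Call a label \emph{good} if its depth is at least $M_n$. In the i.i.d.\ model, an index is high with probability $q$, and is low with a good label with probability at least $1/2-q$. Hence a block contains a good label with probability at least $1-2q$. We apply this to the block of a deepest leaf of the top tree. By (T3), with probability at least $1-3q$, some index $k$ has a good label and satisfies $H_k\geq h$.

By Lemma~\ref{lem:L2}, the probability that more than $(\ell+1)N$ further steps occur before $t(\ell)$ is $O(1/N)$, with a constant depending only on $\ell$. We now use Lemma~\ref{lem:explore}(i) and (ii). For large $N$, a uniformly chosen particle has depth at least $M_n+h$ after step $n+(\ell+1)N$, with conditional probability at least $1-4q$. Markov's inequality, applied to the fraction of particles for which this fails, gives
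$$\P\big(M_{n+(\ell+1)N}\geq M_n+h\ \big|\ \calF_n\big)\geq1-8q .$$
So the sequence $(M_{j(\ell+1)N}/h)_{j\geq0}$ stochastically dominates the partial sums of i.i.d.\ Bernoulli variables with parameter $1-8q$. Since $(1-q)(1-8q)>1-\eps$, the strong law of large numbers concludes the proof.
\end{proof}

When $L=O(\log N)$, the largest depth is attained by exceptional particles. We follow a shrinking population of them.

\begin{Pro}\label{pro:short}
Let $\eps\in(0,1)$. For $N$ larger than a constant depending only on $\eps$, and for all $L\in[\eps,\eps^{-1}\log N]$,
$$\P\big(D_{LN}<(1-\eps)\Gamma(N,L)\big)\leq N^{-\eps/15}.$$
\end{Pro}

\begin{proof}
In this proof, all constants and all $o(1)$ terms depend only on $\eps$.

\emph{Step 1: parameters.} Let $\alpha=\eps/5$, $\Gamma=\Gamma(N,L)$ and $c=\Gamma/L$. By \eqref{eq:prop}, there is a constant $C$ such that $\Gamma\leq C\log N$ and $4\leq c\leq C\log N$. Fix an integer $k\geq1/\alpha$ such that $1+C\log(32e^2k)\leq2\alpha k$, and put
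$$b=\frac1c,\qquad\ell=\frac{k+1}c,\qquad m=m_k(\ell-b),\qquad\mu=\frac m{16c},\qquad r=\Big\lfloor\frac{(1-4\alpha)\Gamma}k\Big\rfloor .$$
Equation \eqref{eq:root} gives $e^{-k/c}(2e/c)^k=N^{-k/\Gamma}$. Since $(k/e)^k\leq k!\leq ek(k/e)^k$, (T1) yields
$$\frac{N^{-k/\Gamma}}{ek}\leq m\leq1 .$$
Also $\Gamma\log(c/(2e))\leq\log N$ by \eqref{eq:root}. By the choice of $k$,
\begin{equation}\label{eq:loss}
r\log\frac1\mu\leq(1-4\alpha)\log N+\frac\Gamma k\log(16ekc)\leq(1-2\alpha)\log N .
\end{equation}
Finally, $\ell$ is bounded, and $b$, $m$, $\mu$ are bounded below by a fixed negative power of $\log N$.

\emph{Step 2: one stretch of time.} Consider a configuration $x_1,\dots,x_N$ at time $s$, with its depths and its function $t(\cdot)$. Define
$$\calM(s,d):=\sum_{i\text{ of depth}\,\geq d}\P_{s,x_i}\big(\zeta\leq t(b)\big).$$
Suppose that $\calM(s,d)\geq M$, where $N^\alpha\leq M\leq N^{1-\alpha}$, and let $t=t(\ell)$. We claim that, with probability at least $1-N^{-\alpha/2}$,
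\begin{equation}\label{eq:claim}
\calB_t\leq\frac{(k+2)N}c\qquad\text{and}\qquad\calM(t,d+k)\geq\mu M .
\end{equation}
Here steps are counted from time $s$, and $\calM(t,\cdot)$ is computed from the configuration at time $t$.

Let $t'=t(\ell+b/2)$, $g(x)=\P_{t,x}(\zeta\leq t')$ and $v=\lceil(\log N)^2\rceil$. Call a label \emph{deep} if its depth at time $s$ is at least $d$. Set $Z_i=g(Y_V(t))$ if the exploration from $i$ succeeds and some index $j$ has a deep label and satisfies $H_j\geq k$. Set $Z_i=0$ otherwise.

We first estimate the mean of this variable in the i.i.d.\ model. A block starts with a deep label with probability $\calM(s,d)/N\geq q:=M/N$. Let $Q\leq V$ be the number of leaves of the top tree at distance $k$ from the root, so that $\E[Q]=m$. By (T3), the probability that one of their blocks starts with a deep label is at least
$$\E\big[1-(1-q)^Q\big]\geq qm-q^2\,\E[V^2]\geq\frac{qm}2$$
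for large $N$, because $q\leq N^{-\alpha}$ and $\E[V^2]$ is bounded. This event only involves $V$ and the pairs with index smaller than $V$. The path $Y_V$ is independent of these, and has the law of $Y_1$ conditioned to survive beyond $t$. Hence $\E[g(Y_V(t))]=1-e^{-b/2}\geq b/3$. Lemma~\ref{lem:explore}(i) now gives, for large $N$,
$$\E[Z]\geq\frac{Mm}{6c}-v^2-N(1-e^{-\ell})^v\geq2\mu M .$$
By Lemma~\ref{lem:explore}(iii) and Chebyshev's inequality,
$$\P(Z<\mu M)\leq\frac{4v^2}{\mu M}\leq N^{-\alpha+o(1)} .$$

We next check that $t'$ is not too late for the new configuration. On $\{\calB_t<\infty\}$, let $\hat p$ be the function \eqref{eq:p} of the configuration at time $t$, and let $\hat p=0$ otherwise. By Lemmas~\ref{lem:restart} and~\ref{lem:L2}, the variable $\rho_t\,\hat p(t')$ is the conditional expectation of $\rho_{t'}$ given the history up to $t$. Thus $\rho_t$ and $\rho_t\,\hat p(t')$ have means $e^{-\ell}$ and $e^{-\ell-b/2}$, and variances at most $3/N$. With probability at least $1-6N^{-1/2}$, both are within $N^{-1/4}$ of their means. Since $\ell$ is bounded and $b\geq1/(C\log N)$, this implies for large $N$ that
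$$\rho_t\geq e^{-\ell-b}\qquad\text{and}\qquad\hat p(t')>e^{-b}.$$
The first inequality gives $\calB_t\leq(\ell+b)N=(k+2)N/c$. The second shows that $t'$ precedes the time used in the definition of $\calM(t,\cdot)$. By Lemma~\ref{lem:explore}(ii), we then have $\calM(t,d+k)\geq Z$. This proves \eqref{eq:claim}.

\emph{Step 3: iteration.} Whatever the initial positions, $\calM(0,1)=N(1-e^{-b})\geq N^{1-\alpha}$ for large $N$. We apply Step~2 successively with $M=\mu^jN^{1-\alpha}$ and $d=1+jk$ for $j=0,\dots,r-1$, restarting each time by Lemma~\ref{lem:restart}. These values of $M$ are admissible by \eqref{eq:loss}. With probability at least $1-rN^{-\alpha/2}\geq1-N^{-\alpha/3}$, some particle reaches depth $1+rk$ within $r(k+2)N/c$ steps. This number of steps is at most $LN$, because $k\geq1/\alpha$. Finally $rk\geq(1-4\alpha)\Gamma-k\geq(1-\eps)\Gamma$ for large $N$, since $\Gamma\geq\Gamma(N,\eps)\to\infty$.
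\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $L_N$ is random, we prove an estimate that is uniform in $L$. Let $\eps\in(0,1/4)$, and consider the grid of points $\eps(1+\eps)^j$, $j\geq0$. The bounds of Proposition~\ref{pro:upper} have a sum $o(1)$ over this grid. The same holds for the bounds of Proposition~\ref{pro:short} over the $O(\log\log N)$ grid points below $\eps^{-1}\log N$. Between grid points, we use the monotonicity of $D$ and \eqref{eq:prop}. For $L\geq\eps^{-1}\log N$, we have $c_*L\geq(1-\eps)\Gamma(N,L)$ by \eqref{eq:prop}, and Proposition~\ref{pro:long} applies when $N$ is large.

Altogether, with probability at least $1-\eps-o(1)$, uniformly over the models,
$$(1-\eps)^2\leq\frac{D_{LN}}{\Gamma(N,L)}\leq\frac{(1+\eps)(1+2\eps)}{1-2\eps}\qquad\text{for all }L\geq\eps .$$
We take $L=L_N$ and use \eqref{eq:RD}. As $\eps$ is arbitrarily small, the theorem follows.
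\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) By Lemma~\ref{lem:L2}, $L_N$ tends to $\log(1/p_T)\in(0,\infty)$ in probability. By \eqref{eq:root}, $\Gamma(N,L)\sim\log N/\log\log N$ uniformly for $L$ in compact subsets of $(0,\infty)$.

(ii) Since $\E[p_T^N]=p_T$, we have $\P(p_T^N>Np_T)\leq1/N$. So $L_N/\log N\to\infty$ in probability, and \eqref{eq:prop} gives $\Gamma(N,L_N)/L_N\to c_*$.

(iii) We use Brent's scheduling argument \cite{brent}. Call a life ready if its predecessor and its parent have been simulated, or if it is initial. In each round, simulate $P$ ready lives, or all of them if there are fewer. There are at most $(N+\calB_T)/P$ full rounds. Each other round increases the smallest depth of a life that remains to be simulated, so there are at most $R_N$ such rounds. By (ii), $R_N$ is negligible compared with $(N+\calB_T)/P$.
\end{proof}

\section{Supplementary material}\label{sec:supp}

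\subsection{Unequal simulation times}

\begin{proof}[Proof of Proposition~\ref{pro:wall}]
The time $W_N$ is the largest total simulation time of a chain. Since simulation times are non-negative, we may restrict to chains ending with a life that is current after step $\calB_T$. For a life $\lambda$, let $y(\lambda)$ be the maximum of $\exp\sum(w-1)$ over the chains ending with $\lambda$, the sum being over the lives of the chain. For a non-initial life,
$$y(\lambda)\leq e^{w(\lambda)-1}\big(y(\text{predecessor of }\lambda)+y(\text{parent of }\lambda)\big).$$
Let $\Sigma_n$ be the sum of $y$ over the current lives after step $n$. Then $W_N\leq R_N+\log\Sigma_{\calB_T}$.

Let $\calG_n$ be generated by the initial positions and by the seeds and labels used up to step $n$. The label $I_{n+1}$ and the event $\{n<\calB_T\}$ are $\calG_n$-measurable, while $J_{n+1}$ and the new seed are fresh. On this event, $\E[\Sigma_{n+1}|\calG_n]\leq(1+\frac1{N-1})\Sigma_n$. Also $\E[\Sigma_0]\leq N$. By the maximal inequality for non-negative supermartingales, $\Sigma_{\calB_T}\leq(N/\delta)e^{\calB_T/(N-1)}$ with probability at least $1-\delta$.
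\end{proof}

\subsection{Algorithms with Markov moves}

The static last-particle algorithm \cite{ghm} and nested sampling with Markov moves \cite{ski} have the same dependency structure. Each particle holds a point, which has a level in a totally ordered set. We assume that levels are almost surely distinct; auxiliary variables may be used to break ties. At each step, the particle with the lowest level $u$ copies the point $x$ of a uniformly chosen other particle. It then draws its new point from a kernel $K_u(x,\cdot)$ carried by the levels above $u$. The algorithm stops, after $\calB_T$ steps, when all levels exceed $T$.

Definition~\ref{def:par} applies with levels in place of killing times, and is still exact. It matters here that the kernel depends only on $u$ and $x$, and not on the rest of the population. A clone and its parent are no longer symmetric, and we do not claim Theorem~\ref{th:main} in this setting. A bound similar to Theorem~\ref{th:allN} holds if the moves have a fixed chance of making progress.

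\begin{Pro}
Suppose that there are $q\in(0,1]$ and a non-decreasing function $\Lambda\geq0$ of the level with the following property: for all $u\leq T$ and all $x$ of level above $u$, a point drawn from $K_u(x,\cdot)$ has, with probability at least $q$, a level $u'$ such that $\Lambda(u')\geq\Lambda(u)+1$. Then for all $N\geq2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$R_N\leq1+\frac2q\Big(\frac{2\calB_T}{N-1}+\Lambda(T)+\log\frac{2N}\delta\Big).$$
\end{Pro}

For instance, take $\Lambda(u)=\log(1/p_u)$, where $p_u$ is the probability of the levels above $u$, assumed continuous in $u$. Exact conditional sampling then gives $q=1/e$.

\begin{proof}
The assumption implies that $\calB_T$ is almost surely finite. Let $z=2/(2-q)$, so that $\log z\geq q/2$. Call $\lfloor\Lambda(u)\rfloor$ the cell of the level $u$. Let $\kappa_n$ be the cell of the level removed at step $n$, with $\kappa_0=0$. It is known after step $n-1$. Let $d_n^i$ be the depth of particle $i$ after step $n$, and put
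$$\Psi_n(\kappa):=\sum_{i=1}^Nz^{d_n^i}\big(1+\un_{\text{the cell of $i$ after step $n$ is at most }\kappa}\big).$$
At a step $n\leq\calB_T$, the sum $\Psi_{n-1}(\kappa_n)$ loses the term $2z^{d_{n-1}^{I_n}}$. Given the past and $J_n$, the term that replaces it has mean at most
$$(2-q)\,z\,\big(z^{d_{n-1}^{I_n}}+z^{d_{n-1}^{J_n}}\big)=2z^{d_{n-1}^{I_n}}+2z^{d_{n-1}^{J_n}} .$$
Furthermore, $\Psi_{n-1}(\kappa_n)\leq2^{\kappa_n-\kappa_{n-1}}\Psi_{n-1}(\kappa_{n-1})$. Averaging over $J_n$, we see that
$$2^{-\kappa_n}\Big(1+\frac2{N-1}\Big)^{-n}\Psi_n(\kappa_n),$$
stopped at $\calB_T$, is a non-negative supermartingale. Its initial value is at most $2zN$. By the maximal inequality, with probability at least $1-\delta$,
$$z^{R_N}\leq\frac{2zN}\delta\,2^{\Lambda(T)}e^{2\calB_T/(N-1)} .$$
Taking logarithms gives the result.
\end{proof}

\end{document}
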